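# Geometric Inductive Biases Disentangle from Polynomially Many Samples: Regular Additive Decoders and β-Structure Decoders of Bounded Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Niu and Zhang showed that two geometric inductive biases, the α-structure and the β-structure, make a decoder on a latent cube identifiable from its exact data manifold. A dataset of realistic size sees almost none of that manifold when the number $K$ of factors is large. In this paper, we show that these biases still suffice. We consider bi-Lipschitz decoders with bounded second derivatives, and possibly dependent factors whose one-dimensional conditional densities are bounded above and below. We prove that identifiability is stable in Wasserstein distance, with constants polynomial in $K$.

As a consequence, an α-structure decoder can be recovered on the whole cube from $\mathrm{poly}(K,1/\varepsilon)$ unlabelled samples, in any ambient dimension. For approximately β-structure decoders, and latent laws that satisfy a Poincaré inequality, the factors can be recovered from $\mathrm{poly}(K,1/\varepsilon)$ samples times the metric entropy of the decoder class. Both results tolerate inverse-polynomial noise. Some capacity bound is necessary in the second: in high ambient dimension, scaled local isometries can require exponentially many samples. Our estimators are not computationally efficient.

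## 1 Introduction

Unsupervised disentangling needs inductive biases (Hyvärinen and Pajunen 1999; Locatello et al. 2019). Pan, Niu and Zhang (2023) introduced two geometric ones for decoders on a cube. An α-structure decoder is a sum of curves. A β-structure decoder parallel transports each factor direction along the other factors. In either class, the data manifold determines the decoder up to permuting and reparametrizing the factors. Those authors also suggested that such global structure is more reliable than the local structure used by VAEs, which small changes to the data can destroy (Zietlow, Rolinek and Martius 2021).

Exact identifiability does not settle this suggestion. The obvious landmarks of a cube are its corners and edges, and data do not visit them. A uniform code has all its coordinates within $1/4$ of $\{0,1\}$ with probability $2^{-K}$. Estimating the manifold by covering it, or obtaining stability by compactness, therefore gives no useful bound for large $K$.

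We prove that the corners are not needed. Although a typical code is far from every corner, changing one coordinate takes it to a facet. Our argument uses only points that are a bounded number of latent traversals away from typical data. Under the regularity and density conditions of Sec. 2, it gives three results.

- **Robust identifiability.** Two models with close data distributions have nearly equivalent factors, with constants polynomial in $K$. For the α-structure this holds on the whole cube (Thm. 1). For the approximate β-structure it holds along the traversals through most data points, and with one common equivalence under a Poincaré inequality (Thm. 2).
- **Polynomial sample complexity.** Polynomially many samples suffice for β-structure classes of polynomial metric entropy, again under a Poincaré inequality (Thm. 3). They suffice for the nonparametric α-structure class without one (Thm. 4).
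- **An exponential separation.** Without a capacity bound, the β-structure can require $e^{\Omega(K)}$ samples, in an ambient dimension exponential in $K$ (Thm. 5).

We do not assume independent factors, auxiliary variables, near-isometry or sufficient nonlinearity.

Sec. 2 states the stability theorems and Sec. 3 gives the learner. Sec. 4 discusses earlier work, Sec. 5 gives the lower bound, and Sec. 6 concludes. All proofs are in the supplementary that follows the references.

## 2 Geometric Inductive Biases

**Notations.** Let $\mathcal Z=[0,1]^K$ with $K\ge2$, and fix $L,\Lambda\ge2$. The point $z^{j\to s}$ is $z$ with its $j$-th coordinate replaced by $s$. Norms are Euclidean unless marked. For a decoder $f:\mathcal Z\to\mathbb R^D$, we write $J_f$ and $H_f$ for its first and second derivatives, and $\Pi_f(z)$ for the orthogonal projection onto the range of $J_f(z)$. Its *β-defect* is
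$$d_f(z)=\max_{i\ne j}|\Pi_f(z)\,\partial_i\partial_jf(z)|.$$
This equals $\max_{i\neq j}|\nabla_{\partial_i}\partial_j|$ for the Levi-Civita connection of $f(\mathcal Z)$.

We compare distributions by the truncated Wasserstein distance
$$W(\mu,\nu)=\inf_{X\sim\mu,\,Y\sim\nu}\mathbb E\min(|X-Y|,1)=\sup_T\big(\mu(T)-\nu(T)\big),$$
where $T:\mathbb R^D\to[0,1]$ is 1-Lipschitz. It allows both small perturbations and rare outliers.

In each theorem, $c$ is a sufficiently large absolute constant and $\kappa=\exp((L\Lambda)^c)$. Neither depends on $K$ or $D$.

**Definition 1** (regular decoder). *A $C^2$ decoder $f$ is $L$-regular if*
$$L^{-1}|z-z'|\le|f(z)-f(z')|\le L|z-z'|,\qquad |H_f(z)(u,v)|\le L|u||v|,$$
*and $d_f$ is $L$-Lipschitz. An encoder of $f$ is an $L$-Lipschitz map $F:\mathbb R^D\to\mathcal Z$ with $F\circ f=\mathrm{id}$.*

An encoder always exists: extend $f^{-1}$ by Kirszbraun's theorem and project onto $\mathcal Z$.

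**Definition 2** (latent laws). *$\mathcal P_\Lambda$ is the convex set of laws on $\mathcal Z$ with a density $p$ satisfying*
$$\Lambda^{-1}\int_0^1p(z^{j\to s})\,ds\le p(z)\le\Lambda\int_0^1p(z^{j\to s})\,ds\qquad\text{for all }j,z.$$
*For $\Gamma\ge1$, a law is $\Gamma$-mixing if it satisfies the Poincaré inequality $\operatorname{Var}u(Z)\le\Gamma\sum_j\mathbb E\operatorname{Var}(u(Z)\mid Z_i,\ i\ne j)$ for all bounded measurable $u$.*

For example, $p\propto e^\psi$ lies in $\mathcal P_\Lambda$ whenever changing one coordinate changes $\psi$ by at most $\log\Lambda$. The factors may thus be strongly dependent, and $\max p/\min p$ may be exponential in $K$. Independent factors are 1-mixing by the Efron–Stein inequality.

**Model Identifiability Definition.** Following Pan, Niu and Zhang, an *equivalence* is a map $\Phi:\mathcal Z\to\mathcal Z$ that permutes the coordinates and applies a monotone bijection of $[0,1]$ to each. Let $\mathcal E$ be the compact set of equivalences whose bijections are $2L^2$-bi-Lipschitz. For an observation $X$ with true code $Z$, the error of a map $G:\mathbb R^D\to\mathcal Z$ is
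$$\operatorname{err}(G)=\inf_\Phi\mathbb E\,|Z-\Phi(G(X))|_\infty ,$$
where the infimum runs over all equivalences.

### 2.1 α-Structure

**Definition 3** (α-structure). *A decoder has the α-structure if $f(z)=f(0)+\sum_jf_j(z_j)$ with $f_j(0)=0$.*

**Theorem 1** (robust α-identifiability). *Let $f,g$ be $L$-regular α-structure decoders and let $P,Q\in\mathcal P_\Lambda$. If $W(f_\#P,g_\#Q)\le\eta<1$, then some $\Phi\in\mathcal E$ satisfies*
$$\sup_{z\in\mathcal Z}|f(z)-g(\Phi(z))|\le(KL\Lambda)^c\,\eta^{1/c}.$$

The conclusion covers the whole cube, including combinations of factors that have exponentially small probability. Every $D\ge K$ is allowed.

### 2.2 β-Structure

**Definition 4** (β-structure). *A decoder has the β-structure if $d_f\equiv0$.*

This class contains the α-structure decoders and the local isometries. It also contains every decoder that satisfies the Jacobian constraints of the GDRAE model (Pan, Niu and Zhang 2023, Prop. 2). Trained networks meet such constraints only approximately, so we only ask that the defect be small on average.

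For an encoder $G$ of a second decoder $g$, define the *traversal error*
$$\Delta_{f,G}(z)=\min_{\Phi\in\mathcal E}\ \max_{z'}\ |G(f(z'))-\Phi(z')|_\infty .$$
Here $z'$ ranges over all codes that differ from $z$ in at most two coordinates, by any amount.

**Theorem 2** (robust β-identifiability). *Let $f,g$ be $L$-regular, let $G$ be an encoder of $g$, and let $P,Q\in\mathcal P_\Lambda$. Suppose that $W(f_\#P,g_\#Q)$, $\mathbb E_Pd_f$ and $\mathbb E_Qd_g$ are all at most $\eta<1$.*

*(a) We have $\mathbb E_P\Delta_{f,G}\le\kappa K^c\eta^{1/c}$.*

*(b) If $P$ is also $\Gamma$-mixing, a single $\Phi\in\mathcal E$ satisfies*
$$\mathbb E_P|G(f(Z))-\Phi(Z)|_\infty\le\kappa(\Gamma K)^c\eta^{1/c}.$$

The theorem applies to every regular model with a small misfit and a small defect, however it was trained. The two manifolds need not coincide, and their curvature need not be small.

## 3 The Model

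We cannot simply apply Thm. 2 to a density estimate, because $\mathcal P_\Lambda$ is a nonparametric class in $K$ variables. Our learner never estimates the latent density. It uses the convexity of $\mathcal P_\Lambda$ to reduce each comparison of two decoders to one critic.

**Candidates.** Let $\mathcal F$ be a class of $L$-regular decoders. Let $g_1,\dots,g_N\in\mathcal F$ be a smallest $\eta$-net for the distance $\sup|f-g|+\sup|d_f-d_g|$, and assume $N=N(\eta)<\infty$. Fix encoders $G_i$. For a tolerance $\varepsilon'$, define the convex sets
$$\mathcal Q_i=\{Q\in\mathcal P_\Lambda:\mathbb E_Qd_{g_i}\le2\eta\},\qquad \mathcal Q_{il}=\{Q\in\mathcal Q_i:\mathbb E_Q\Delta_{g_i,G_l}\ge\varepsilon'\}.$$
Discard the candidates with $\mathcal Q_i=\emptyset$.

**Critics.** When $\mathcal Q_{il}\neq\emptyset$, choose a 1-Lipschitz $T_{il}:\mathbb R^D\to[0,1]$ that maximizes
$$\inf_{Q\in\mathcal Q_{il}}\mathbb E_Q\,T\circ g_i-\sup_{Q\in\mathcal Q_l}\mathbb E_Q\,T\circ g_l.\tag{1}$$

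**The Overall Objective.** Given samples $X_1,\dots,X_n$, output the pair $(g_l,G_l)$ that minimizes
$$\max_{i:\,\mathcal Q_{il}\ne\emptyset}\Big(\frac1n\sum_{m=1}^nT_{il}(X_m)-\sup_{Q\in\mathcal Q_l}\mathbb E_Q\,T_{il}\circ g_l\Big).\tag{2}$$
An empty maximum is $-\infty$. Below, $\varepsilon,\delta\in(0,1)$, the samples are independent copies of $X$, and the learner knows $K,L,\Lambda$ and, where it appears, $\Gamma$.

**Theorem 3** (learning the β-structure). *Put $\eta=\kappa^{-1}(\varepsilon/(\Gamma K))^c$. Let $Z$ have a $\Gamma$-mixing law in $\mathcal P_\Lambda$. Suppose that some $f\in\mathcal F$ satisfies*
$$\mathbb E\min(|X-f(Z)|,1)\le\eta,\qquad\mathbb E\,d_f(Z)\le\eta .$$
*If $n\ge\eta^{-2}\log(2N(\eta)/\delta)$, then for a suitable $\varepsilon'$ the output of Eq. (2) has $\operatorname{err}(G_l)\le\varepsilon$ with probability at least $1-\delta$.*

The noise $X-f(Z)$ may depend arbitrarily on $Z$. Suppose that $(f,d_f)$ depends in an $R$-Lipschitz way on $p$ parameters in a unit ball. Then $\log N(\eta)=O(p\log(2+R/\eta))$, so the sample size is polynomial in $K$, $p$, $\Gamma$, $\log R$ and $1/\varepsilon$ for fixed $L,\Lambda$.

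For the α-structure, neither a capacity bound nor mixing is needed.

**Theorem 4** (learning the α-structure). *Let $f$ be an $L$-regular α-structure decoder with $|f(0)|\le L$, and let $Z$ have a law in $\mathcal P_\Lambda$. Suppose that $\mathbb E\min(|X-f(Z)|,1)\le(\varepsilon/(KL\Lambda))^c$. There is a learner that, from*
$$n\ge(KL\Lambda/\varepsilon)^c\log(2/\delta)$$
*samples, outputs an $L$-regular α-structure decoder $g$ with $\min_{\Phi\in\mathcal E}\sup_{\mathcal Z}|f-g\circ\Phi|\le\varepsilon$, with probability at least $1-\delta$. The sample size does not depend on $D$.*

## 4 Related Work

**Connection to Exact Identifiability.** The two structures and their identifiability from the exact manifold are due to Pan, Niu and Zhang (2023). In classical geometry they are translation manifolds and Chebyshev nets. Lachapelle et al. (2023) identify additive decoders and prove extrapolation to Cartesian products. They allow vector-valued factors and general supports, but need a nonlinearity condition that forces $D\ge2K$ for scalar factors. Matthes, Han and Shen (2025) generalize that approach. Horan, Richardson and Weiss (2021) treat local isometries with independent factors, and Ahuja et al. (2023) use product supports with polynomial decoders. These results concern exact population distributions.

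**Connection to Robustness.** The closest quantitative result is by Buchholz and Schölkopf (2024), who identify independent factors approximately under nearly isometric mixing. They assume that the data distribution is matched exactly and leave finite samples aside. Their constants depend on the dimension in an unspecified way, and their error bound does not vanish for a fixed non-isometric decoder. The bound in Thm. 2 tends to zero for every regular β-structure decoder and is polynomial in $K$.

**Connection to Finite-Sample Theory.** Frieze, Jerrum and Kannan (1996) learn linear images of a cube in polynomial time when the coordinates are independent. Thm. 4 is a nonlinear, dependent counterpart for sample size only. Lyu and Fu (2022) and Jiang (2026) give finite-sample bounds for nonlinear ICA with auxiliary variables. Selecting an estimator by tests between convex sets of laws goes back to Le Cam (1973) and Birgé (1983). The exponential weight in Lemma 6 is a standard device for Goursat problems. The new steps are the matching of facets at typical points and an averaged Goursat estimate whose growth rate does not depend on $K$.

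## 5 A Hard Synthetic Manifold

The β-structure has no analogue of Thm. 4, even for noiseless data and independent factors.

**Theorem 5** (lower bound). *There are absolute constants $L,\ell,\varepsilon_0,c_0>0$ with the following property. For every large even $K$, there is a class of $L$-regular decoders into $\mathbb R^D$, with $D=e^{O(K)}$, that satisfy $J_f^\top J_f=\ell^2I$ and hence have the β-structure. For every randomized learner using at most $e^{c_0K}$ samples of $X=f(Z)$, with $Z$ uniform, some $f$ in the class gives $\operatorname{err}>\varepsilon_0$ with probability at least $1/3$.*

These decoders are identifiable, and Thm. 2 applies to them. The two geometric biases thus give the same population guarantee but have exponentially different sample complexities.

## 6 Conclusion

For regular decoders and latent laws with bounded conditional densities, geometric identifiability is stable at a cost polynomial in the number of factors. This makes the α-structure learnable from polynomially many samples, and the β-structure likewise under capacity and mixing bounds. Our exponents are large and unoptimized, and $\kappa$ is exponential in a power of $L\Lambda$. We do not show that gradient descent on the GDRAE objective attains these bounds. Finding a polynomial-time learner remains open.

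# Supplementary

## A Traversals

In Secs. A–D we assume the hypotheses of Thm. 2(a). They hold in Thm. 1, where $d_f=d_g=0$. Let $F,G$ be encoders of $f,g$, and put $\mu=f_\#P$ and $\nu=g_\#Q$.

**Constants.** We write $C$ for a fixed power of $L\Lambda$, and $C_K$ for a fixed power of $KL\Lambda$. Both may change from line to line. They are the implied constants of $O(\cdot)$ and $O_K(\cdot)$, respectively. We may assume $\eta>0$, by taking a limit. We may also assume that each of the finitely many positive powers of $\eta$ used below is smaller than any required $1/C_K$. Otherwise the theorems are trivial, since $\Delta_{f,G}\le1$ and $W<1$ implies $\sup|f-g|\le1+2L\sqrt K$.

**Frames.** Let $\gamma_j^f=J_f(J_f^\top J_f)^{-1}e_j$ be the dual frame, and let $n_j^f=\gamma_j^f/|\gamma_j^f|$. The singular values of $J_f$ lie in $[1/L,L]$. Hence $|\gamma_j^f|\in[1/L,L]$ and
$$\langle n_j^f,\partial_if\rangle=0\quad(i\ne j),\qquad\langle n_j^f,\partial_jf\rangle\ge1/L.\tag{3}$$
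The maps $J_f,\Pi_f,\gamma_j^f,n_j^f$ are $C$-Lipschitz, with matrices measured in operator norm. At a point $x\in\mathbb R^D$, quantities attached to $f$ are evaluated at $F(x)$, and those attached to $g$ at $G(x)$.

**Moves.** A *move* takes $x$ to
$$x^{f,j,s}=f(F(x)^{j\to s})\qquad\text{or}\qquad x^{g,j,s}=g(G(x)^{j\to s}).$$
Each move is $L^2$-Lipschitz in $x$. Let $R_m(x)$ be the set of points reachable from $x$ in at most $m$ moves, and put $Su(x)=\max_{R_1(x)}u$. Then $S^mu(x)=\max_{R_m(x)}u$. For $u\ge0$, Def. 2 gives
$$\Lambda^{-1}\mu(u)\le\int\!\!\int_0^1u(x^{f,j,s})\,ds\,d\mu(x)\le\Lambda\mu(u),\tag{4}$$
and likewise for $g$ and $\nu$.

Call $u:\mathbb R^D\to[0,\infty)$ *tame* if its supremum and Lipschitz constant are at most $C_K$. Then $|\mu(u)-\nu(u)|\le C_K\eta$. Call a tame $u$ *negligible* if $\mu(u)\le C_K\eta^{c'}$ for an absolute $c'>0$. Sums of polynomially many negligible functions with common constants are negligible.

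For negligible $u$, Markov's inequality provides a *threshold*: a positive power $t\ge\eta$ of $\eta$ such that $\{u>t\}$ has measure $O_K(t)$ under both $\mu$ and $\nu$. We always write $\tau=\sqrt t$.

**Lemma 1.** *If $u$ is tame, then $Su$ is tame and $\mu(Su)\le C_K(\mu(u)+\eta)^{1/2}$. In particular, $S$ preserves negligibility.*

*Proof.* Tameness follows because moves are Lipschitz. An $M$-Lipschitz function $\phi:[0,1]\to[0,M]$ satisfies $(\max\phi)^2\le4M\int\phi$. By Eq. (4) and Jensen's inequality, $\max_su(x^{f,j,s})$ therefore has $\mu$-mean at most $C_K\mu(u)^{1/2}$. Similarly, $\max_su(x^{g,j,s})$ has $\nu$-mean at most $C_K\nu(u)^{1/2}$. Transfer the second bound to $\mu$ by tameness, and sum over $j$. ∎

Define the reconstruction error and the tangent error by
$$e(x)=\min(1,|x-f(Fx)|)+\min(1,|x-g(Gx)|),\qquad\theta(x)=\|\Pi_f-\Pi_g\|.$$
The first term of $e$ vanishes $\mu$-almost everywhere and the second $\nu$-almost everywhere. So $e$ is negligible.

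Suppose that $e\le t$ at both $x=f(z)$ and $x'=f(z+he_j)$. Since $|Gx'-Gx|\le L^2|h|$, Taylor expansion of $f$ and $g$ gives
$$J_g(Gx'-Gx)=h\,\partial_jf+O(t+h^2),\qquad G_k(x')-G_k(x)=h\langle\gamma_k^g,\partial_jf\rangle+O(t+h^2),\tag{5}$$
with coefficients evaluated at $x$. The same holds with $f$ and $g$ exchanged.

**Lemma 2.** *The function $\theta$ is negligible.*

*Proof.* Let $t$ be a threshold for $Se$, and suppose $Se(x)\le t$. Apply Eq. (5) at $f(Fx)=x+O(t)$, using whichever of $h=\pm\tau$ stays in the cube. Every column of $(I-\Pi_g)J_f$ is then $O(\tau)$, so $(I-\Pi_g)\Pi_f=O_K(\tau)$. By symmetry, $(I-\Pi_f)\Pi_g=O_K(\tau)$. Finally, $\Pi_f-\Pi_g=(I-\Pi_g)\Pi_f-\Pi_g(I-\Pi_f)$. Thus $\theta=O_K(\tau)$ outside a set of measure $O_K(t)$. ∎

## B Matching the Facets

A facet of $f$ is a pair $A=(j,\sigma)$ with $\sigma\in\{0,1\}$. Its inward conormal is $n_A=(-1)^\sigma n_j^f$, and we write $x^A=x^{f,j,\sigma}$. Use the same notation for a facet $B=(k,\sigma')$ of $g$. Define the contact error
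$$c_{AB}(y)=|F_j(y)-\sigma|+|G_k(y)-\sigma'|+|n_A-n_B|(y).$$
It is $C$-Lipschitz. By Eq. (3), the conormals of distinct facets of one decoder, evaluated at the same point, are at distance at least $L^{-2}$.

**Lemma 3.** *For each $A$, the function $x\mapsto\min_Bc_{AB}(x^A)$ is negligible. For each $B$, so is $x\mapsto\min_Ac_{AB}(x^B)$.*

*Proof.* By symmetry, it suffices to treat $A=(j,0)$. Let $t$ be a threshold for $S^2(e+\theta)$. Outside a set of $\mu$-measure $O_K(\tau)$, we have $x=f(z)$ with $z\in[\tau,1-\tau]^K$, and $e+\theta\le t$ on $R_2(x)$. Put $y=x^A$ and $w=G(y)$, and evaluate all frames at $y$.

The vector $n_j^f$ is within $t$ of the range of $J_g$. So some $k$ has $|\langle n_j^f,\partial_kg\rangle|\ge1/(2L\sqrt K)$. After reflecting the coordinate $w_k$ if necessary, this inner product is positive.

Decrease $w_k$ by $h=\min(w_k,\tau)$. By Eq. (5) with the roles exchanged, the new value of $F_j$ is at most $-h/C_K+O(t)$. But $F_j\ge0$ everywhere. Hence $h=O_K(t)$, and therefore $w_k=O_K(t)$.

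Next, for $i\ne j$, move the coordinate $z_i$ of $y$ by $\pm\tau$. Since $G_k\ge0$, Eq. (5) gives $\tau|\langle\gamma_k^g,\partial_if\rangle|\le w_k+O(t)$. Thus $\langle n_k^g,\partial_if\rangle=O_K(\tau)$ for all $i\ne j$. Now
$$n_k^g=\Pi_fn_k^g+O(t)=\sum_i\langle n_k^g,\partial_if\rangle\gamma_i^f+O(t),$$
so $n_k^g=\pm n_j^f+O_K(\tau)$. The sign is $+$, because $\langle n_k^g,\partial_kg\rangle\ge1/L$ and $\langle n_j^f,\partial_kg\rangle>0$. Hence $c_{AB}(y)=O_K(\tau)$ for $B=(k,0)$. ∎

It follows that
$$\omega(x)=e(x)+\theta(x)+d_f(Fx)+d_g(Gx)+\sum_A\min_Bc_{AB}(x^A)+\sum_B\min_Ac_{AB}(x^B)$$
is negligible. **From now on, $t$ is a fixed threshold for $S^3\omega$.** Call $x$ *good* if $\omega\le t$ on $R_3(x)$. The points that are not good have measure $O_K(t)$ under both $\mu$ and $\nu$.

**Lemma 4.** *For good $x$, there is a bijection $\pi_x$ from the facets of $f$ to those of $g$ that preserves opposite pairs and has the following property. If $A=(j,\sigma)$ and $B=\pi_xA=(k,\sigma')$, then*
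$$c_{AB}(y)\le C\big(t+\min(|F_j(y)-\sigma|,\ |G_k(y)-\sigma'|)\big)\qquad\text{for all }y\in R_3(x).\tag{6}$$

*Proof.* Fix $A$. Every $y\in R_3(x)$ has a label $B$ with $c_{AB}(y^A)\le t$. Since conormals are separated, the label is unique, and points at distance at most $t$ have the same label.

Every point of $R_3(x)$ is joined to $x$ by a chain in $R_3(x)$ with steps at most $t$. Indeed, an $f$-move from $y$ consists of a jump of size at most $t$ to $f(Fy)$, followed by a continuous slide. The same holds for $g$-moves. So the label is constant on $R_3(x)$, and we call it $\pi_xA$. In the same way, each $B$ has a constant label $\pi'B$ with $c_{\pi'B,B}(y^B)\le t$.

Let $B=\pi_xA$ and $y=x^A$. Then $c_{AB}(y)\le t$, so $y^B=y+O(t)$ and $c_{AB}(y^B)=O(t)$. Separation gives $\pi'B=A$. Hence $\pi_x$ is a bijection with inverse $\pi'$.

Let $A,A'$ belong to different coordinates, and put $y=(x^A)^{A'}$. Then $y^A=y^{A'}=y$. At $y$, the conormals of $\pi_xA$ and $\pi_xA'$ are within $t$ of $n_A$ and $n_{A'}$, while $|n_A+n_{A'}|\ge L^{-2}$. So $\pi_xA$ and $\pi_xA'$ are not opposite. By counting pairs, $\pi_x$ preserves opposite pairs.

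Finally, Eq. (6) follows from $|y-y^A|\le t+L|F_j(y)-\sigma|$ and the analogous bound for $y^B$. ∎

Thus $\pi_x$ is a symmetry of the cube. When working at a single good point, we may compose $g$ with this symmetry and assume $\pi_x=\mathrm{id}$.

## C Proof of Theorem 1

Choose one good $x$ and assume $\pi_x=\mathrm{id}$. Fix $k$ and $r\in[0,1]$. Write $y=x^{f,k,0}=f(z)$ and $p=y^{g,k,r}$. By Eq. (6), $G_k(y)=O(t)$. Additivity of $g$ then gives
$$p=y+g_k(r)+O(t).$$

We claim that this $g$-traversal leaves every other $f$-coordinate almost unchanged. For $j\ne k$, put
$$y'=y^{f,j,0}=y-f_j(z_j),\qquad p'=(y')^{g,k,r}\in R_3(x).$$
By Eq. (6), both $G_j(y')$ and $G_k(y')$ are $O(t)$. The bound on $G_k(y')$ gives
$$p'=y'+g_k(r)+O(t)=p-f_j(z_j)+O(t).$$
The bound on $G_j(y')$ gives $G_j(p')=O(t)$, and hence $F_j(p')=O(t)$ by Eq. (6). Therefore
$$(p')^{f,j,z_j}=p'+f_j(z_j)+O(t)=p+O(t).$$
Applying $F_j$ yields $F_j(p)=z_j+O(t)$, as claimed.

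Put $\psi(r)=F_k(p)$. Since $p=f(Fp)+O(t)$, we obtain
$$g_k(r)=f_k(\psi(r))+O_K(t).\tag{7}$$
The function $\psi$ is $L^2$-Lipschitz. Eq. (6) gives $\psi(0)=O(t)$ and $\psi(1)=1-O(t)$, and Eq. (7) gives
$$|\psi(r)-\psi(r')|\ge L^{-2}|r-r'|-O_K(t).$$
Choose a uniform mesh whose width $h=O_K(t)$ is a large multiple of $L^2$ times these errors. The continuous function $\psi(r+h)-\psi(r)$ never vanishes, so it is positive. Interpolate $\psi$ linearly on the mesh, resetting the end values to $0$ and $1$. This gives an increasing $2L^2$-bi-Lipschitz bijection $\varphi_k=\psi+O_K(t)$.

Let $\Psi=(\varphi_1,\dots,\varphi_K)$. Summing Eq. (7) over $k$ shows that $g-f\circ\Psi$ is within $O_K(t)$ of a constant. To bound the constant, take $r=\varphi_k^{-1}(F_k(x))$ above. Then $p=x+O_K(t)$, so $G_k(x)=r+O_K(t)$. Hence $\Psi(Gx)=Fx+O_K(t)$, and $g-f\circ\Psi$ is $O_K(t)$ at $Gx$. It is therefore $O_K(t)$ everywhere. Take $\Phi=\Psi^{-1}$. ∎

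## D Proof of Theorem 2

Fix a coordinate $j$ of $f$ and a coordinate $k$ of $g$. Define the $C$-Lipschitz functions
$$a(x)=\langle n_j^f,\partial_kg\rangle,\qquad b(x)=\langle n_k^g,\partial_jf\rangle .$$
They measure how strongly each of these two coordinates affects the other. Parallel transport makes them a closed system, whatever the value of $K$.

**Lemma 5.** *Let $x$ be good, let $y\in R_2(x)$, and put $y_s=y^{f,j,s}$. For $s\le s'$,*
$$|a(y_{s'})-a(y_s)|+|G_k(y_{s'})-G_k(y_s)|\le C\int_s^{s'}|b(y_r)|\,dr+O_K(\tau).$$
*Along $y_s=y^{g,k,s}$, the same holds with $(a,b,G_k)$ replaced by $(b,a,F_j)$.*

*Proof.* Consider one step of length $h\le\tau$, from $y_s=f(z)$ to $y_{s+h}=f(z')$. Let $w,w'$ be the $G$-codes of these points. Then $|w'-w|=O(h)$, and Eq. (5) gives
$$|w'_k-w_k|\le Lh|b(y_s)|+O(t).$$
The increment of $a$ is
$$\langle n_j^f(z')-n_j^f(z),\partial_kg(w')\rangle+\langle n_j^f(z),\partial_kg(w')-\partial_kg(w)\rangle.$$

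For the first term, differentiate Eq. (3). Along the step,
$$\langle\partial_jn_j^f,\partial_if\rangle=-\langle n_j^f,\partial_i\partial_jf\rangle=O(t)\quad(i\ne j),\qquad\langle\partial_jn_j^f,n_j^f\rangle=0.$$
Hence $\Pi_f\partial_jn_j^f=O_K(t)$, while $|\partial_jn_j^f|\le C$. The vector $\partial_kg(w')$ is within $O(\tau)$ of each tangent space of $f$ along the step. So the first term is $O_K(h\tau)=O_K(t)$.

For the second term, integrate $H_g(e_k,w'-w)$ over the segment $[w,w']$. The $k$-th component of $w'-w$ contributes at most $L|w'_k-w_k|$. On the segment, $d_g=O(\tau)$ and $n_j^f(z)$ is within $O(\tau)$ of the tangent space of $g$. So the other components contribute $O_K(h\tau)=O_K(t)$.

Both increments are thus at most $C\int_s^{s+h}|b(y_r)|\,dr+O_K(t)$. Sum over at most $1+1/\tau$ steps. The second statement is symmetric. ∎

Say that $j,k$ are *unmatched* at a good $x$ if $\pi_x$ does not send the facets of coordinate $j$ to those of coordinate $k$. This may depend on $x$, so we use a cutoff. Let $\chi(x)$ be $2-4L|a(x^{f,j,0})|$, clipped to $[0,1]$. By Eqs. (3) and (6), $\chi=1$ on $R_2(x)$ if $j,k$ are unmatched at $x$, and $\chi=0$ on $R_2(x)$ otherwise.

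In the unmatched case we have the boundary conditions
$$a(y^{f,j,0})=O(t),\quad b(y^{g,k,0})=O(t)\quad\text{for }y\in R_2(x),\qquad b(x^{f,j,0})=O_K(\tau).\tag{8}$$
The first two follow from Eqs. (3) and (6). For the third, put $x_0=x^{f,j,0}$ and $\pi_x(j,0)=(l,\sigma')$, where $l\ne k$. On the line $r\mapsto x_0^{g,k,r}$, we have $G_l=G_l(x_0)=\sigma'+O(t)$. So $a=O(t)$ on this line, again by Eqs. (3) and (6). Lemma 5 and the second condition give $b=O_K(\tau)$ on the line, which passes within $t$ of $x_0$.

**Lemma 6.** *For some $\lambda\le C$, we have $\mu(\chi|b|)\le e^\lambda C_K\tau$.*

*Proof.* Let $C_0\ge1$, with $C_0\le C$, bound the constant in Lemma 5 and the Lipschitz constants of $a,b,F_j$ along traversal lines. For $\lambda\ge1$ to be chosen, put $\xi=1/(3C_0\lambda)$ and
$$u=\chi\min(|a|,\xi)\,e^{-\lambda F_j},\qquad v=\chi\min(|b|,\xi)\,e^{-\lambda F_j}.$$
The constants $C$ in Eqs. (9) and (10) below do not depend on $\lambda$. We will choose $\lambda\le C$, so we may assume that all the $O_K(\tau)$ errors above are below $\xi/2$.

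*Step 1: an $f$-line gains $\lambda^{-2}$.* For good $x$ and $x_s=x^{f,j,s}$, we claim
$$\int_0^1u(x_s)^2ds\le C\lambda^{-2}\int_0^1v(x_s)^2ds+O_K(t).\tag{9}$$
Only the unmatched case needs proof. Note that $F_j(x_s)=s$. Lemma 5 and Eq. (8) give
$$u(x_s)\le C\int_0^se^{-\lambda(s-r)}\,e^{-\lambda r}|b(x_r)|\,dr+O_K(\tau).$$
Young's convolution inequality now gives Eq. (9) with $e^{-\lambda s}|b(x_s)|$ in place of $v(x_s)$.

It remains to truncate $b$. If $|b|$ never reaches $\xi$ on the line, there is nothing to do. Otherwise, let $s_0$ be the first time it does. Then $|b(x_s)|\le\xi+C_0(s-s_0)$ for $s\geq s_0$, so
$$\int_{s_0}^1e^{-2\lambda s}b(x_s)^2ds\le C\lambda^{-3}e^{-2\lambda s_0}.$$
By Eq. (8), $|b(x_0)|\le\xi/2$. So the interval $[s_0-\xi/(2C_0),s_0]$ lies in $[0,1]$, and $|b|\ge\xi/2$ on it. Hence
$$\int_0^1v(x_s)^2ds\ge\frac{\xi^3}{8C_0}e^{-2\lambda s_0}.$$
The ratio of these two bounds is at most $C$, which proves Eq. (9).

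*Step 2: a $g$-line loses only $\lambda$.* For good $y=g(w)$ and $y_r=y^{g,k,r}$, we claim
$$v(y)^2\le C\lambda\int_0^1u(y_r)^2dr+O_K(t).\tag{10}$$
Again assume the unmatched case.

Suppose first that $|a|<\xi$ on the whole line. Lemma 5 gives $|F_j(y_r)-F_j(y)|\le2C_0\xi\le1/\lambda$, so the weights agree up to a constant factor. With Eq. (8), it also gives $|b(y)|\le C\int_0^1|a(y_r)|\,dr+O_K(\tau)$. Eq. (10) follows by Cauchy–Schwarz.

Otherwise, let $r_0$ be a closest point to $w_k$ with $|a(y_{r_0})|\ge\xi$. Lemma 5 gives $F_j(y_{r_0})\le F_j(y)+2C_0\xi$. Take an interval in $[0,1]$ of length $\xi/(2C_0)$ that contains $r_0$. On it, $|a|\ge\xi/2$ and $F_j\le F_j(y)+1/\lambda$, so $u\ge v(y)/6$. This gives Eq. (10).

*Step 3: averaging.* Integrate Eq. (9) against $\mu$ and Eq. (10) against $\nu$, and use Eq. (4). Points that are not good contribute $O_K(t)$. We obtain
$$\mu(u^2)\le C\lambda^{-2}\mu(v^2)+O_K(t),\qquad\nu(v^2)\le C\lambda\,\nu(u^2)+O_K(t).$$
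The functions $u^2$ and $v^2$ are tame, so we may replace $\nu$ by $\mu$. Thus
$$\mu(v^2)\le C\lambda^{-1}\mu(v^2)+O_K(t).$$
Choose $\lambda$ to be twice this last constant $C$. Then $\mu(v^2)=O_K(t)$. The lemma follows from $\chi|b|\le(L/\xi)e^\lambda v$. ∎

**Proof of Thm. 2(a).** Restore the indices and put $u_*=\sum_{j,k}\chi_{jk}|b_{jk}|$. Lemmas 1 and 6 give $\mu(S^2u_*)\le e^\lambda C_Kt^{1/8}$. Put $t_1=t^{1/16}$. Outside a set of $\mu$-measure $e^\lambda C_Kt_1$, the point $x=f(z)$ is good and $u_*\le t_1$ on $R_2(x)$.

Fix such an $x$ and assume $\pi_x=\mathrm{id}$. Then $|b_{jk}|\le t_1$ on $R_2(x)$ for all $j\ne k$. Let $q_k(s)$ be the value of $\langle\gamma_k^g,\partial_kf\rangle$ at $x^{f,k,s}$. Expanding in the frame of $g$ at that point gives
$$\partial_kf=q_k(s)\,\partial_kg+O_K(t_1).$$
So $|q_k|$ lies in $[L^{-2},L^2]$ up to an error $O_K(t_1)$. Eqs. (3) and (6) give $q_k(0)>0$, and hence $q_k>0$ throughout by continuity.

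Summing Eq. (5) over steps of length at most $\tau$, and using Eq. (6) at both ends, gives
$$G_k(x^{f,k,s})=\int_0^sq_k+O_K(\tau),\qquad\int_0^1q_k=1+O_K(\tau).$$
The maps $\varphi_k(s)=\int_0^sq_k\big/\int_0^1q_k$ therefore define some $\Phi\in\mathcal E$.

Let $z'$ differ from $z$ in at most two coordinates. To estimate $G_k(f(z'))$, first change coordinate $k$, if it is one of them. By Lemma 5, each remaining change alters $G_k$ by $O_K(t_1)$. So $G_k(f(z'))=\varphi_k(z'_k)+O_K(t_1)$ for every $k$, and $\Delta_{f,G}(z)=O_K(t_1)$. Since $\Delta_{f,G}\le1$ everywhere, $\mathbb E_P\Delta_{f,G}\le e^\lambda C_Kt_1$. ∎

Part (b) follows from part (a) and the next lemma, which does not assume that the two models are close.

**Lemma 7.** *If $P$ is $\Gamma$-mixing, some $\Phi\in\mathcal E$ satisfies*
$$\mathbb E_P|G(f(Z))-\Phi(Z)|_\infty\le C(\Gamma K^2\,\mathbb E_P\Delta_{f,G})^{1/4}.$$

*Proof.* Write $\Delta=\Delta_{f,G}$, and choose minimizers $\Phi_z$ measurably.

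The sup distance between two equivalences is at most twice their sup distance on the $K$ coordinate lines through any one point. To see this, consider one output coordinate. If both maps read the same input there, the two distances are equal. If they do not, the distance on the lines is at least $1/2$.

Let $Z^{(i)}$ be $Z$ with coordinate $i$ resampled from its conditional law. Every point on the lines through $Z$ is within two coordinate changes of both $Z$ and $Z^{(i)}$. Hence
$$\sup|\Phi_Z-\Phi_{Z^{(i)}}|_\infty\le2\Delta(Z)+2\Delta(Z^{(i)}).$$
Apply the Poincaré inequality to the coordinates of $z\mapsto\Phi_z$ in an orthonormal basis of $L^2(\mathcal Z;\mathbb R^K)$, with Lebesgue measure. For an independent copy $Z'$ of $Z$, this gives
$$\mathbb E\|\Phi_Z-\Phi_{Z'}\|_2^2\le16\,\Gamma K^2\,\mathbb E\Delta .$$
Fix a value of $Z'$ for which the bound holds, and put $\Phi=\Phi_{Z'}$. Each output of $\Phi_z-\Phi$ is a $C$-Lipschitz function of at most two variables, bounded by 1. So $\sup|\Phi_z-\Phi|_\infty^4\le C\|\Phi_z-\Phi\|_2^2$. Conclude by Jensen's inequality and $|G(f(z))-\Phi_z(z)|_\infty\le\Delta(z)$. ∎

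## E Proofs of Theorems 3 and 4

**Proof of Thm. 3.** Let $P$ be the law of $Z$, and take $\varepsilon'=\varepsilon^4/(C\Gamma K^2)$ with $C$ large. For the stated $\eta$, the bound of Thm. 2(a) at level $10\eta$ is below $\varepsilon'$. Hence
$$W(g_{i\#}Q,g_{l\#}Q')\ge10\eta\qquad\text{for all }Q\in\mathcal Q_{il},\ Q'\in\mathcal Q_l .$$
The minimax theorem (Sion 1958) exchanges supremum and infimum for a separately affine, separately continuous payoff on two convex sets, one of which is compact. Here the critics, restricted to $g_i(\mathcal Z)\cup g_l(\mathcal Z)$, form a compact convex set. So the maximum in Eq. (1) is attained and is at least $10\eta$.

Let $g_*$ be a net point within $\eta$ of $f$. Then $P\in\mathcal Q_*$ and $\mathbb E\min(|X-g_*(Z)|,1)\le2\eta$. By Hoeffding's inequality, the following holds with probability at least $1-\delta$. The empirical mean of each $T_{i*}$ is at most its expectation plus $\eta$, and that of each $T_{*l}$ is at least its expectation minus $\eta$.

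On this event, $g_*$ scores at most $3\eta$ in Eq. (2), while every $l$ with $P\in\mathcal Q_{*l}$ scores at least $7\eta$. The output therefore satisfies $\mathbb E_P\Delta_{g_*,G_l}<\varepsilon'$. Lemma 7 gives $\Phi\in\mathcal E$ with
$$\mathbb E|G_l(X)-\Phi(Z)|_\infty\le2L\eta+C(\Gamma K^2\varepsilon')^{1/4}\le\varepsilon/(2L^2).$$
Apply $\Phi^{-1}$. ∎

**Proof of Thm. 4.** We first build a short list of candidates from the data. Let $\rho$ be a sufficiently large fixed power of $\varepsilon/(KL\Lambda)$. We may assume that the noise level is at most $\rho$.

Interpolate each $f_j$ linearly on a uniform mesh with $\lceil KL/\rho\rceil$ intervals. This gives an additive map $q$ within $\rho$ of $f$. It satisfies $|q|\le C_K$, and its range spans a subspace $U$ of dimension at most $C_K/\rho$.

Let $V_i=\operatorname{span}(X_1,\dots,X_i)$ and $r_i=\min(\operatorname{dist}(X_i,V_{i-1}),1)$. Let $v_i$ be the $i$-th Gram–Schmidt unit vector, or $0$ if $X_i\in V_{i-1}$. Then
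$$r_i\le C_K|\Pi_Uv_i|+\min(|X_i-q(Z_i)|,1),\qquad\sum_i|\Pi_Uv_i|^2\le\dim U.$$
Since $\mathbb Er_i$ is nonincreasing,
$$\mathbb Er_{m+1}\le C_K\sqrt{\dim U/m}+2\rho\le3\rho\qquad\text{for some }m\le C_K\rho^{-3}.$$
By Markov's inequality, with probability at least $1/2$ we have $\mathbb E_Z\min(\operatorname{dist}(f(Z),V_m),1)\le8\rho$. The span $V$ of $\lceil\log_2(2/\delta)\rceil$ independent batches has this property with probability at least $1-\delta/2$.

On that event, the first part of the proof of Lemma 1 gives a code $z$ whose $K$ lines are mapped to within $C_K\sqrt\rho$ of $V$. The identity
$$f(z')=f(z)+\sum_j\big(f(z^{j\to z'_j})-f(z)\big)$$
extends this bound to all of $f(\mathcal Z)$.

Fix a minimal $\rho$-net of the ball of radius $L$ in $V$. Consider the additive piecewise linear maps on our mesh whose offset and nodal values lie in this net. One of them is within $r=C_K\sqrt\rho$ of $f$, and the logarithm of their number is at most $C_K\rho^{-5}\log(2/\delta)$. For each such map, select an $L$-regular α-structure decoder within $r$ of it, if one exists. The resulting list contains some $g_*$ within $2r$ of $f$.

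Now run Eq. (2) on fresh samples, with $\eta=2r$ and $\mathcal Q_i=\mathcal P_\Lambda$. Put $\mathcal Q_{il}=\mathcal P_\Lambda$ if $\min_{\Phi\in\mathcal E}\sup|g_i-g_l\circ\Phi|>\varepsilon/2$, and $\mathcal Q_{il}=\emptyset$ otherwise. By the choice of $\rho$, Thm. 1 supplies the separation $10\eta$. The previous proof shows that, with probability at least $1-\delta/2$, the output is within $\varepsilon/2$ of $g_*$ up to an element of $\mathcal E$. Since $2r\le\varepsilon/2$, the theorem follows. ∎

## F Proof of Theorem 5

**Construction.** Let $h_0$ be the identity of $[0,1]^2$. Let $h_1$ rotate each circle about the centre by an angle that depends smoothly on the radius, equals $\pi/4$ up to radius $1/4$, and vanishes beyond radius $2/5$. This is the area-preserving twist of Hyvärinen and Pajunen (1999).

Choose a smooth curve $\zeta$ from $[0,1]$ to a unit sphere with $\langle\zeta(s),\zeta(s')\rangle=0$ whenever $|s-s'|\ge1/2$. Normalizing a finite family of bump functions with short supports gives one. For a large absolute $\ell$ and $\beta\in\{0,1\}$, the form
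$$\ell^2I-J_{h_\beta}^\top J_{h_\beta}-|\zeta'(y_1)|^2e_1e_1^\top$$
is a smooth Riemannian metric on the square.

Every smooth Riemannian metric is induced by a smooth embedding into some $\mathbb R^m$ (Nash 1956). Moreover, $x\mapsto m^{-1/2}(\cos\sqrt mx_i,\sin\sqrt mx_i)_{i\le m}$ immerses $\mathbb R^m$ isometrically in a unit sphere. So our metric is induced by a map $w_\beta$ into a unit sphere, whose dimension we take to be the same for both $\beta$.

Put $v_\beta(y)=\zeta(y_1)\otimes w_\beta(y)$. Induced metrics add under tensor products of maps into unit spheres, so $v_\beta$ induces $\ell^2I-J_{h_\beta}^\top J_{h_\beta}$. Split $z$ into pairs $y^{(1)},\dots,y^{(K/2)}$. For an orthogonal matrix $O$, define
$$u_\beta(z)=\bigotimes_pv_\beta(y^{(p)}),\qquad f_{\beta,O}(z)=\big(h_\beta(y^{(1)}),\dots,h_\beta(y^{(K/2)}),\ Ou_\beta(z)\big).$$

**Regularity.** We have $J^\top J=\ell^2I$. So the decoder is $\ell$-Lipschitz, and its Christoffel symbols, and hence its defect, vanish. Its first $K$ outputs give an absolute lower Lipschitz bound.

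Expand $H_{u_\beta}(\alpha,\alpha)$ for a vector $\alpha$ with blocks $\alpha_p$. The terms that differentiate one tensor factor twice have total norm at most an absolute multiple of $\sum_p|\alpha_p|^2$. The terms that differentiate two factors $p<p'$ are mutually orthogonal, with norms at most an absolute multiple of $|\alpha_p||\alpha_{p'}|$. By polarization, the decoder is $L$-regular for an absolute $L$.

**The samples hide $\beta$.** Draw $O$ from Haar measure. For independent uniform $Z,Z'$, the vectors $u_\beta(Z)$ and $u_\beta(Z')$ fail to be orthogonal with probability at most $(3/4)^{K/2}$. If $u_\beta(Z_1),\dots,u_\beta(Z_N)$ are orthonormal, their images under $O$ form a uniformly random orthonormal frame, whatever the codes are. The first $K$ outputs are uniform on $\mathcal Z$ for both $\beta$. So the laws of $N$ samples under $\beta=0$ and $\beta=1$ are within
$$2N^2(3/4)^{K/2}\tag{11}$$
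in total variation.

**A successful learner reveals $\beta$.** For real random variables $(U,V)$ with an independent copy $(U',V')$, put
$$\Theta(U,V)=\big|\mathbb E[(U-U')\operatorname{sign}(V-V')]\big|.$$
Suppose that $U$ is uniform on $[0,1]$ and $\mathbb E|U-\varphi(V)|\le\varepsilon$ for a monotone $\varphi$. Then
$$\Theta(U,V)\ge\mathbb E|\varphi(V)-\varphi(V')|-2\varepsilon\ge\tfrac13-4\varepsilon.$$

Let $Y$ be the first coordinate of $X$, and suppose $\operatorname{err}(G)\le\varepsilon$. If $\beta=0$, then $Y$ is the first factor, so
$$\max_k\Theta(Y,G_k(X))\ge\tfrac13-4\varepsilon.$$
If $\beta=1$, each $k$ has a factor $Z_j$ with $\Theta(Z_j,G_k(X))\ge1/3-4\varepsilon$. Also,
$$\Theta(Y,G_k(X))+\Theta(Z_j,G_k(X))\le\max_\pm\mathbb E|(Y-Y')\pm(Z_j-Z_j')|\le\tfrac23-c_1$$
for an absolute $c_1>0$. Indeed, $(Y-Y')(Z_j-Z_j')$ takes each sign with positive probability, and $(Y,Z_j)$ has one of three fixed laws, according as $j=1$, $j=2$ or $j>2$. Thus
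$$\max_k\Theta(Y,G_k(X))\le\tfrac13-c_1+4\varepsilon.$$

Take $\varepsilon_0=c_1/16$. For $\varepsilon=\varepsilon_0$, the two cases are separated by $c_1/2$. By Hoeffding's inequality, $O(\log K)$ further unlabelled samples distinguish them with probability $0.99$. A learner that succeeds with probability at least $2/3$ on every $f_{\beta,O}$ would therefore identify $\beta$ with probability at least $0.65$. For small $c_0$ and large $K$, this contradicts Eq. (11). ∎
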